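\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\med}{\operatorname{median}}
\newcommand{\eps}{\varepsilon}

\title{Instance-Optimal and Minimax-Optimal Thompson Sampling\\
for Offline-to-Online Learning with Distribution Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$-armed bandits in which arm $i$ comes with $N_i$ offline samples whose mean is within a known distance $V_i$ of its online mean. The regret bound known for Thompson sampling (TS) in this model has a suboptimal bias discount and an extra logarithmic term. The worst-case bounds known for any algorithm are loose by logarithmic factors, and by polynomial factors when the $V_i$ differ. We propose capped Thompson sampling (Cap-TS), which needs neither the horizon nor a tuning parameter, and prove three results. First, a finite-time bound removes the extra term and has the optimal discount. Second, Cap-TS attains the optimal instance-dependent regret for Gaussian rewards up to $O(\sqrt{\log T})$. The best previous remainder was $O(\log^{2/3}T)$, and ours cannot be improved. Third, for every $K$, $T$, $(N_i)$ and $(V_i)$, the minimax regret equals $T\min\{1,\eps_T\}$ up to universal constants, where $\eps_T$ solves $\sum_i\exp(-N_i(\eps-V_i)_+^2)=1/2+T\eps^2$, and Cap-TS attains it.
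\end{abstract}

\section{Introduction}

A bandit learner often has logged data from an earlier system. Such data can replace costly exploration, but they may come from a different reward distribution. \citet{CL24} showed that the learner cannot safely profit from them without some knowledge of the shift. They introduced the model considered here, in which a bound $V_i$ on the bias of each arm is given.

Three results describe the state of the art. \citet{CL24} analyze the MIN-UCB algorithm and give gap-independent upper and lower bounds that differ by a logarithmic factor. \citet{PMM25} find the optimal instance-dependent constant for Gaussian rewards and attain it with a UCB-type algorithm. \citet{Li26} give a Thompson sampling (TS) algorithm, Anchor-TS, with regret of order
\begin{equation}\label{eq:old}
\sum_{i\ne1}\Delta_i\left(\Big(\frac{C_1\log T}{\Delta_i^2}-N_i\Big(1-\frac{3\omega_i}{\Delta_i}\Big)_+\Big)_+
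+\Big(\frac{C_2\log T}{\Delta_i^2}-N_1\Big)_++\frac{C_3}{\Delta_i^2}\right).
\end{equation}
Here $T$ is the horizon, arm $1$ is optimal, and $\Delta_i$, $N_i$ and $\omega_i\in[0,2V_i]$ are the gap, offline sample size and effective bias of arm $i$. They leave gap-independent bounds as an open question.

The difficulty is that the two kinds of optimality call for different amounts of exploration. The optimal constant requires each arm to be explored at a rate set by the evidence against it. With many arms, exploring all of them at this rate typically costs a logarithmic factor in the worst case. The usual online remedy divides the exploration rate by $K$. With offline data, however, the number of arms that compete for exploration depends on the whole profile $(N_i,V_i)$ and can be far below $K$.

We resolve this with capped Thompson sampling (Cap-TS). Like Anchor-TS, it scores each arm by a median of three numbers. Ours are an anchor that respects the bias constraint, the smaller of an online and an offline sample, and a cap. The cap tightens when much of the past was spent on arms known to a similar precision. For every $\eta\in(0,1]$, the regret of Cap-TS is at most
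\[
(1+\eta)\sum_{i\ne1}\Delta_i\left(\frac{2(1+\eta)^3\log T}{\Delta_i^2}
-N_i\Big(1-\frac{(1+\eta)\omega_i}{\Delta_i}\Big)_+^2\right)_+
+O\Big(\sum_{i\neq1}\frac{1}{\eta^3\Delta_i}\Big).
\]

This implies \eqref{eq:old} with $C_2=0$, and it extends the range of useful offline data from $\omega_i<\Delta_i/3$ to $\omega_i<\Delta_i$. The same algorithm goes beyond the UCB-type results in two ways. It lowers the remainder of \citet{PMM25} to the best possible order. It also attains the minimax regret, which we determine up to universal constants for arbitrary sample sizes and bias bounds. To our knowledge, this characterization is new even for unbiased data.

\section{Related Work}

\paragraph{Thompson sampling (TS).}
TS originates with \citet{T33}. We use the argument of \citet{AG13} that charges rounds in which the optimal arm is under-estimated to its pulls. Clipping samples to obtain minimax regret is due to \citet{Jin21}, whose MOTS algorithm clips at a threshold in the style of MOSS \citep{AB09}. Sampling from a designed law in place of a posterior appears in \citet{Jin21,Jin22}, and one-sided sampling appears in \citet{May12}. The median rule with an anchor comes from \citet{Li26}. Our theorems concern a different algorithm from theirs and use none of their lemmas.

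\paragraph{Offline-to-online learning.}
\citet{SJ12} study unbiased logs. For such logs, \citet{SLS25} find the minimax regret up to logarithmic factors. In the purely offline problem ($T=1$, no bias), a $\sqrt{\log K}$ factor already appears in the lower bound of \citet{Xiao21}. Under shift, the idea of adding the online evidence to the bias-corrected offline evidence is due to \citet{PMM25}, and our sampling step is a randomized version of it. \citet{PMRM26} extend that work to adaptively collected logs and to nonparametric constants for rewards in $[0,1]$, with remainder $O((\log T)^{4/5}(\log\log T)^{1/5})$. We do not treat these two extensions.

\paragraph{Simultaneous optimality.}
Without offline data, Ada-UCB \citep{L18} is minimax optimal, asymptotically optimal, and never worse than the UCB bound by more than a constant factor. It lets the confidence level of an arm depend on the pull counts of the other arms, which inspired our cap. We analyze the cap by a self-bounding argument of the kind used by \citet{ZS21}.

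\section{Preliminaries}

There are $K\ge2$ arms. Arm $i$ has an online reward distribution with mean $\mu_i\in[0,1]$ and an offline distribution with mean $\nu_i$. Both are $1$-sub-Gaussian, that is, $\E e^{\lambda(X-\E X)}\le e^{\lambda^2/2}$ for all real $\lambda$. This covers unit-variance Gaussians and the $[0,1]$-valued rewards of \citet{Li26}. The learner knows numbers $V_i\ge|\nu_i-\mu_i|$ and receives a fixed number $N_i\ge0$ of offline samples from each arm. In round $t$ it pulls an arm $A(t)$ and sees an online reward. All samples are independent. We write $\mathcal P(\mathbf N,\mathbf V)$ for the class of these instances.

Let arm $1$ be optimal and put $\Delta_i=\mu_1-\mu_i$. Let $T_i(t)$ count the pulls of arm $i$ before round $t$, and let $\bar T_i=\E[T_i(T+1)]$. The regret is $\Reg(T)=\sum_i\Delta_i\bar T_i$, where the expectation includes the offline data.

\medskip\noindent\textbf{Useful Notations.}
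We write $x_+=\max\{x,0\}$, $\log_+x=(\log x)_+$ and $\omega_i=V_i+\nu_i-\mu_i$. The letter $C$ denotes a universal constant that may change from line to line. We regard the online rewards of each arm as drawn in advance. The average of the first $n$ of them is $\hat\mu_{i,n}$, and the offline average is $\hat\nu_i$. An empty average equals $1/2$. Finally, let
\[
g_i(x)=\exp\big(-N_i(x-V_i)_+^2\big),\qquad \Phi(x)=\sum_{i=1}^Kg_i(x).
\]
The function $\Phi$ is continuous and non-increasing with $\Phi(0)=K$, so there is a unique $\eps_T>0$ with
\begin{equation}\label{eq:fixed}
\Phi(\eps_T)=\tfrac12+T\eps_T^2 .
\end{equation}

\section{Algorithm}

Cap-TS (Algorithm~\ref{alg}) computes three quantities for each arm. The first is the \emph{anchor} $a_i(t)=a_{i,T_i(t)}$, where
\begin{equation}\label{eq:anchor}
a_{i,n}=\med\{h^-_{i,n},\,\hat\mu_{i,n},\,h^+_{i,n}\},\qquad
h^\pm_{i,n}=\frac{n\hat\mu_{i,n}+N_i(\hat\nu_i\pm V_i)}{n+N_i},
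\end{equation}
and $a_{i,n}=1/2$ if $n+N_i=0$.

The second is the \emph{sample}. Let $\zeta,\zeta'$ be the lengths of two fresh independent standard Gaussian vectors in $\mathbb R^4$, so that $\Pr(\zeta>z)=Q(z):=(1+z_+^2/2)e^{-z_+^2/2}$. With $n=T_i(t)$, put
\begin{equation}\label{eq:sample}
\theta_i(t)=\min\big\{\hat\mu_{i,n}+\zeta/\sqrt n,\ \ \hat\nu_i+V_i+\zeta'/\sqrt{N_i}\big\},
\end{equation}
where division by zero gives $+\infty$. Given the past, $\theta_i(t)$ exceeds $y$ with probability
\[
q_{i,n}(y)=Q\big(\sqrt n(y-\hat\mu_{i,n})\big)\,Q\big(\sqrt{N_i}(y-\hat\nu_i-V_i)\big)>0 .
\]

The third is the \emph{cap} $a_i(t)+b_i(t)$. Define the initial precision and the current \emph{level} of arm $i$ by
\[
m_i=1+\frac{N_i}{1+N_iV_i^2},\qquad \ell_i(t)=\big\lfloor\log_4(m_i+T_i(t))\big\rfloor .
\]
Let $H_\ell(t)=\#\{s<t:\ell_{A(s)}(s)=\ell\}$ count the earlier pulls, of any arm, made at level $\ell$. Then
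\begin{equation}\label{eq:cap}
b_i(t)=2^{-\ell}\Big(\frac{t}{1+H_\ell(t)}\Big)^{1/4}\quad\text{with }\ell=\ell_i(t).
\end{equation}

\begin{algorithm}[tbh]
\caption{Capped Thompson sampling (Cap-TS)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\hat\nu_i$, $N_i$ and $V_i$ for every arm $i$
\FOR{$t=1,2,\dots$}
\FOR{each arm $i$}
\STATE Compute $a_i(t)$ by \eqref{eq:anchor} and $b_i(t)$ by \eqref{eq:cap}, and draw $\theta_i(t)$ by \eqref{eq:sample}
\STATE $\hat\theta_i(t)\gets\med\{a_i(t),\ \theta_i(t),\ a_i(t)+b_i(t)\}$
\ENDFOR
\STATE Pull $A(t)\in\arg\max_i\hat\theta_i(t)$, breaking ties by a fixed rule
\STATE Increment the counter of level $\ell_{A(t)}(t)$, and update the count and average of $A(t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Intuition behind the anchor and the sample.}
The anchor is a Gaussian maximum likelihood estimate of $\mu_i$ under the bias constraint. Unlike the online average, it is accurate before the first pull when the offline data are good. The two entries of \eqref{eq:sample} use disjoint data, so their minimum adds the two sources of evidence and counts no observation twice. The tail $Q$ is heavier than a Gaussian tail by a polynomial factor. This leaves the leading constant unchanged and keeps the expected wait for an under-estimated optimal arm bounded.

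\paragraph{Intuition behind the cap.}
At level $\ell$ the error of the anchor is of order $2^{-\ell}$. If a constant fraction of the past was spent at that level, the cap allows only a bonus of the same order. This removes the logarithm from the worst case. On a fixed instance, the levels of the suboptimal arms receive a vanishing fraction of the pulls. Their caps then recede, and the sample governs exploration.

\section{Theoretical Results and Discussions}

Our first theorem is the finite-time bound.

\begin{theorem}\label{thm:finite}
Suppose the optimal arm is unique. For all $T\ge1$ and $\eta\in(0,1]$, Cap-TS satisfies
\[
\Reg(T)\le(1+\eta)\sum_{i\ne1}\Delta_i\left(\frac{2(1+\eta)^3\log_+(T\Delta_i^2)}{\Delta_i^2}
-N_i\Big(1-\frac{(1+\eta)\omega_i}{\Delta_i}\Big)_+^2\right)_+
+\frac{C}{\eta^3}\sum_{i\ne1}\frac1{\Delta_i}.
\]
\end{theorem}

In the next theorem $T\to\infty$, and $\mathbf N$ may depend on $T$ in any way. The hidden constants may depend on $K$, $\mathbf V$, the means and $c$, but not on $T$ or $\mathbf N$.

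\begin{theorem}\label{thm:asym}
Suppose the optimal arm is unique. For $i\neq1$ put
\[
M_i=\frac{\big(2\log T-N_i(\Delta_i-\omega_i)_+^2\big)_+}{\Delta_i^2}.
\]
\begin{enumerate}
\item[(a)] Cap-TS satisfies $\bar T_i\le M_i+O(\sqrt{\log T})$.
\item[(b)] Consider any policy with $\Reg(T)\le c\log(eT)\sum_{j:\Delta_j>0}1/\Delta_j$ for all $T$, all $\mathbf N$ and all unit-variance Gaussian instances with a unique optimal arm. Fix such an instance with $\mu_1<1$. If $\omega_i\ne\Delta_i$, then $\bar T_i\ge M_i-O(\sqrt{\log T})$. If $\omega_i<\Delta_i$ and $N_i=\lceil2\log T/(\Delta_i-\omega_i)^2\rceil$, then $M_i=0$ but $\bar T_i=\Omega(\sqrt{\log T})$.
\end{enumerate}
\end{theorem}

The last theorem determines the minimax regret. It allows several optimal arms.

\begin{theorem}\label{thm:minimax}
Let $K\ge2$, $T\ge1$, $\mathbf N$ and $\mathbf V$ be arbitrary, and let $\eps_T$ solve \eqref{eq:fixed}.
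\begin{enumerate}
\item[(a)] Cap-TS has $\Reg(T)\le CT\min\{1,\eps_T\}$ on every instance in $\mathcal P(\mathbf N,\mathbf V)$.
\item[(b)] Every policy, even one that knows $T$, has $\Reg(T)\ge T\min\{1,\eps_T\}/160$ on some instance in $\mathcal P(\mathbf N,\mathbf V)$. This holds both within Bernoulli instances and within unit-variance Gaussian instances.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
If $N_i=N\ge1$ and $V_i=V$ for all $i$, then up to universal constants the minimax regret is
\[
\min\left\{T,\ \sqrt{KT},\ TV+T\sqrt{\frac1N\log\Big(1+\frac{KN}{T+N}\Big)}\right\}.
\]
\end{corollary}

Appendix~\ref{app:upper} proves the upper bounds. Appendix~\ref{app:lower} proves the lower bounds and the corollary.

\paragraph{Intuition of the minimax rate.}
Roughly, $\Phi(\eps)$ counts the arms that the offline data fail to locate within $\eps$. Each of them needs about $1/\eps^2$ online pulls, so $T$ rounds can resolve about $T\eps^2$ of them. Equation \eqref{eq:fixed} balances these two counts.

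\paragraph{Comparison with \citet{Li26}.}
Take $\eta=1/2$ and note that $(1-\frac32u)_+^2\ge(1-3u)_+$. Theorem~\ref{thm:finite} then gives \eqref{eq:old} with $C_1=27/4$ and $C_2=0$. Thus the term that offline samples of the optimal arm reduce in \eqref{eq:old} can be removed without any such samples. For example, let $\mathbf V=0$, $N_1=0$ and $N_i\ge7\log T/\Delta_i^2$ for $i\ne1$. Our bound is then $O(\sum_{i\neq1}1/\Delta_i)$, a factor $\log T$ below \eqref{eq:old}. Theorem~\ref{thm:minimax} supplies, for Cap-TS, the gap-independent guarantee they ask for.

\paragraph{Comparison with \citet{PMM25}.}
They prove $\bar T_i\le M_i+O(\log^{2/3}T)$ for Gaussian rewards, together with a first-order lower bound. The leading term $M_i$ is therefore theirs. Theorem~\ref{thm:asym} lowers the remainder to $O(\sqrt{\log T})$ for all sub-Gaussian rewards. It also shows that no policy with the usual logarithmic guarantee has a smaller remainder uniformly in $\mathbf N$.

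\paragraph{Comparison with \citet{CL24} and \citet{SLS25}.}
The gap-independent bound for MIN-UCB is of order $\min\{\sqrt{KT\log T},\,T(\sqrt{\log T/\tau_*}+\max_iV_i)\}$, where $\sum_i(\tau_*-N_i)_+=T$. In both papers the upper and lower bounds differ by a logarithmic factor. Corollary~\ref{cor} shows that this factor is needed in some regimes and not in others. For $V=0$ and $T\ge K$, the minimax regret is $\Theta(\sqrt{KT})$ when $N\le T/K$. When $N=T$ it is $\Theta(\sqrt{T\log K})$, although $T/\sqrt{\tau_*}\le\sqrt T$.

For unequal bias bounds the gain is polynomial. Suppose one arm has $V_i=1$ and all others have $V_i=0$ and $N_i\ge T\log K$. Then $\eps_T\le\sqrt{2/T}$, so Cap-TS has regret $O(\sqrt T)$, whereas the bound above is of order at least $\min\{T,\sqrt{KT\log T}\}$. We do not improve the additive term in the instance-dependent bound of MIN-UCB, which is smaller than our $\sum_{i\neq1}1/\Delta_i$.

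\paragraph{Reduction to the pure online setting.}
For $\mathbf N=0$, Cap-TS has regret $O(\sqrt{KT})$. With a unique optimal arm, it also has regret $O(\sum_{i\ne1}\log(eT)/\Delta_i)$ and attains the Gaussian constant of \citet{LR85}. Ada-UCB has these three properties when it knows the horizon. We know of no earlier TS-type algorithm with all three.

\section{Proof Sketch}

The loss in round $t$ splits at the winning index:
\[
\Delta_{A(t)}=\big(\hat\theta_{A(t)}(t)-\mu_{A(t)}\big)+\big(\mu_1-\hat\theta_{A(t)}(t)\big).
\]
The first part is over-estimation of the pulled arm. In the instance-dependent bounds we control it through the sample. After $n$ pulls, $\theta_i(t)$ exceeds $\mu_i+d$ with probability about $\exp(-nd^2/2-N_i(d-\omega_i)_+^2/2)$. For $d\approx\Delta_i$, this drops to $1/T$ at $n\approx M_i$. In the minimax bound we control it through the cap, since \eqref{eq:fixed} limits the number of pulls at level $\ell$ to $O(4^\ell T\eps_T^2)$.

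The second part is under-estimation of arm $1$, caused by a low sample or a low cap. Low samples are charged to pulls of arm $1$ at the rate $1/q_{1,n}$. We bound the expectation of this rate by a mixture of exponentials, which factorizes over the online and offline data.

A low cap is harder, because the cap depends on the pulls of other arms, and these depend on the rewards of arm $1$. We avoid this dependence with a pathwise bound. If $2^{-\ell}D_\ell$ bounds the anchor error of arm $1$ at level $\ell$, the total cap deficit at that level is at most $2^{-\ell}(1+H_\ell)D_\ell^5$. Each arm contributes at most $3\cdot4^\ell$ to $H_\ell$, and $D_\ell$ has bounded moments. Summing over levels bounds the expected under-estimation in rounds with $A(t)\ne1$ by $C\sum_{j\ne1}\bar T_j^{1/2}$. This is of lower order than the regret and can be absorbed into it.

\section{Conclusion}

One horizon-free sampling algorithm attains both the optimal instance-dependent regret and the minimax regret for bandits with biased offline data. The minimax rate is given by a single scalar equation in the sample sizes and bias bounds. Our study is theoretical: the universal constants are large, and we report no experiments. It remains open to obtain the same guarantees for adaptively collected logs and for contextual models.

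\begin{thebibliography}{99}\small
\bibitem[Agrawal and Goyal(2013)]{AG13} S.~Agrawal and N.~Goyal. Further optimal regret bounds for Thompson sampling. \emph{AISTATS}, 2013.
\bibitem[Audibert and Bubeck(2009)]{AB09} J.-Y.~Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\bibitem[Cheung and Lyu(2024)]{CL24} W.~C.~Cheung and L.~Lyu. Leveraging (biased) information: Multi-armed bandits with offline data. \emph{ICML}, 2024. Extended version: arXiv:2405.02594.
\bibitem[Garivier et~al.(2019)]{GMS19} A.~Garivier, P.~M\'enard and G.~Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. \emph{Mathematics of Operations Research}, 2019.
\bibitem[Jin et~al.(2021)]{Jin21} T.~Jin, P.~Xu, J.~Shi, X.~Xiao and Q.~Gu. MOTS: Minimax optimal Thompson sampling. \emph{ICML}, 2021.
\bibitem[Jin et~al.(2022)]{Jin22} T.~Jin, P.~Xu, X.~Xiao and A.~Anandkumar. Finite-time regret of Thompson sampling algorithms for exponential family multi-armed bandits. \emph{NeurIPS}, 2022.
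\bibitem[Lai and Robbins(1985)]{LR85} T.~L.~Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 1985.
\bibitem[Lattimore(2018)]{L18} T.~Lattimore. Refining the confidence level for optimistic bandit strategies. \emph{JMLR}, 2018.
\bibitem[Lattimore and Szepesv\'ari(2020)]{LS20} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Li et~al.(2026)]{Li26} B.~Li, Y.~Fu, W.~Chen and F.~Kong. Sample-mean anchored Thompson sampling for offline-to-online learning with distribution shift. arXiv:2605.10289, 2026.
\bibitem[May et~al.(2012)]{May12} B.~May, N.~Korda, A.~Lee and D.~Leslie. Optimistic Bayesian sampling in contextual-bandit problems. \emph{JMLR}, 2012.
\bibitem[Prevost et~al.(2025)]{PMM25} A.~Prevost, T.~Mathieu and O.-A.~Maillard. Asymptotically optimal problem-dependent bandit policies for transfer learning. arXiv:2509.19098, 2025.
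\bibitem[Prevost et~al.(2026)]{PMRM26} A.~Prevost, T.~Mathieu, W.~Radji and O.-A.~Maillard. Transfer learning in bandits from unknown adaptive policies: Problem-dependent lower and upper bounds. arXiv:2610.21582, 2026.
\bibitem[Robbins(1970)]{R70} H.~Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 1970.
\bibitem[Sentenac et~al.(2025)]{SLS25} F.~Sentenac, I.~Lee and C.~Szepesv\'ari. Balancing optimism and pessimism in offline-to-online learning. arXiv:2502.08259, 2025.
\bibitem[Shivaswamy and Joachims(2012)]{SJ12} P.~Shivaswamy and T.~Joachims. Multi-armed bandit problems with history. \emph{AISTATS}, 2012.
\bibitem[Thompson(1933)]{T33} W.~R.~Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 1933.
\bibitem[Xiao et~al.(2021)]{Xiao21} C.~Xiao et~al. On the optimality of batch policy optimization algorithms. \emph{ICML}, 2021. arXiv:2104.02293.
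\bibitem[Zimmert and Seldin(2021)]{ZS21} J.~Zimmert and Y.~Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{JMLR}, 2021.
\end{thebibliography}

\appendix

\section{Proof of the Upper Bounds}\label{app:upper}

Sums over $t$ run from $1$ to $T$, and sums over $\ell$ run over $\ell\ge0$. The median rule gives
\begin{equation}\label{eq:median}
a_i\le\hat\theta_i\le a_i+b_i,\qquad \min\{\theta_i,a_i+b_i\}\le\hat\theta_i\le\max\{a_i,\theta_i\}
\end{equation}
in every round. Define the index deficit, the cap deficit and the total deficit by
\[
U_t=\min\{1,(\mu_1-\hat\theta_{A(t)}(t))_+\},\quad
c_t=(\mu_1-a_1(t)-b_1(t))_+,\quad
\mathcal U=\E\sum_tU_t\one{A(t)\ne1}.
\]
For $d,\eta\in(0,1]$ put
\[
n_i(d,\eta)=d^{-2}\big(2(1+\eta)\log_+(Td^2)-N_i(d-\omega_i)_+^2\big)_+ .
\]
We often use $\sum_{n\ge0}e^{-nx^2/2}\le1+2/x^2\le3/x^2$ for $x\in(0,1]$. The lemmas used in the next three proofs are stated at the end of this appendix.

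\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $d_i=\Delta_i/(1+\eta)$. By Lemma~\ref{lem:over}, the expected number of pulls of arm $i\ne1$ with $\hat\theta_i(t)>\mu_i+d_i$ is at most $n_i(d_i,\eta)+1+C/(\eta d_i^2)$. At any other pull of arm $i$ we have $U_t\ge\Delta_i-d_i\ge\eta\Delta_i/2$. Since $\Delta_i\le1$,
\[
\Reg(T)\le\sum_{i\ne1}\Big(\Delta_in_i(d_i,\eta)+\frac{C}{\eta\Delta_i}\Big)+\frac2\eta\,\mathcal U .
\]
Lemma~\ref{lem:self} with $\delta_j=\eta^2\Delta_j/12$ gives
\[
\frac2\eta\,\mathcal U\le\frac\eta2\Reg(T)+\frac{C}{\eta^3}\sum_{j\ne1}\frac1{\Delta_j}.
\]
Rearrange, and use $(1-\eta/2)^{-1}\le1+\eta$ and $\log_+(Td_i^2)\le\log_+(T\Delta_i^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym}(a)]
Put $L=\log T$, $x=L^{-1/2}$, $\tau=\lceil L^2\rceil$ and $\gamma=(\Delta_i-\omega_i)_+$. Take $T$ so large that $x<\Delta_i/2$, and also $x<\gamma$ if $\gamma>0$. Each pull of arm $i$ is of at least one of four types.

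\emph{Type 1: $\hat\theta_i(t)>\mu_1-x$.} By Lemma~\ref{lem:over}, the expected number is at most $n_i(\Delta_i-x,x)+O(\sqrt L)$. Write $(\gamma-x)_+^2=\lambda\gamma^2$, with $\lambda=1$ if $\gamma=0$. Then $0<\lambda\le1$ and $1-\lambda=O(x)$, so
\[
2(1+x)L-\lambda N_i\gamma^2=\lambda(2L-N_i\gamma^2)+2(1+x-\lambda)L\le(2L-N_i\gamma^2)_++O(\sqrt L).
\]
Since $(\Delta_i-x)^{-2}=\Delta_i^{-2}+O(x)$, this type contributes at most $M_i+O(\sqrt L)$.

\emph{Type 2: $t\le\tau$.} Cap-TS does not use the horizon, so Theorem~\ref{thm:finite} applies at time $\tau$. It gives $\sum_{j\ne1}\E[T_j(\tau+1)]=O(\log L)$.

\emph{Type 3: $\hat\theta_i(t)\le\mu_1-\Delta_i/2$.} The expected number is at most $2\mathcal U/\Delta_i$. Theorem~\ref{thm:finite} gives $\bar T_j=O(L)$ for $j\ne1$, so Lemma~\ref{lem:self} with $\delta_j=x$ gives $\mathcal U=O(\sqrt L)$.

\emph{Type 4: $t>\tau$ and $\mu_i+\Delta_i/2<\hat\theta_i(t)\le\mu_1-x$.} Here $a_1(t)\le\hat\theta_1(t)\le\mu_1-x$. Such pulls therefore occur only on the event
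\[
B=\{T_1(\tau+1)<\tau/2\}\cup\{a_{1,n}\le\mu_1-x\text{ for some }n\ge\tau/2\}.
\]
By Markov's inequality, the bound for Type 2 and Lemma~\ref{lem:anchor},
\[
\Pr(B)\le O(\log L/\tau)+6Le^{-L/4}=O(1/L).
\]
At most $n_i(\Delta_i/2,1)+1=O(L)$ pulls of arm $i$ have $T_i(t)<n_i(\Delta_i/2,1)$. By Lemma~\ref{lem:over}, the remaining pulls of this type have expected number $O(1)$. Type 4 thus contributes $O(L)\Pr(B)+O(1)=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(a)]
Write $\eps=\eps_T$. Since $\Reg(T)\le T$, we may assume $\eps\le1/2$. By \eqref{eq:median} and $\Delta_{A(t)}\le1$,
\[
\Delta_{A(t)}\le U_t+b_{A(t)}(t)+\min\{1,(a_{A(t)}(t)-\mu_{A(t)})_+\}.
\]
Let $\mathcal I$, $u_\ell$ and $\bar H_\ell$ be as in Lemma~\ref{lem:radius}. Each pair $(i,n)$ equals $(A(t),T_{A(t)}(t))$ at most once. By Lemma~\ref{lem:anchor}, the expected sum of the last term is therefore at most
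\[
2T\eps+\int_{2\eps}^1\sum_i\sum_{n<T}\Pr(a_{i,n}\ge\mu_i+x)\,dx\le2T\eps+2\mathcal I .
\]
Lemma~\ref{lem:sample} with $\delta=2\eps$ gives $\E\sum_tU_t\le2T\eps+288\,\mathcal I+\E\sum_tc_t$. Lemma~\ref{lem:radius}(a) gives $\mathcal I\le CT\eps$.

It remains to bound the sums of $c_t$ and $b_{A(t)}(t)$. Lemmas~\ref{lem:cap} and~\ref{lem:radius}(b) give
\[
\sum_tc_t\le\sum_\ell2^{-\ell}\bar H_\ell D_\ell^5 .
\]
Successive pulls at level $\ell$ have $1+H_\ell(t)=1,2,\dots$, so
\[
\sum_tb_{A(t)}(t)\le\sum_\ell2^{-\ell}\sum_{1\le h\le\bar H_\ell}(T/h)^{1/4}\le\frac43\sum_\ell2^{-\ell}T^{1/4}\bar H_\ell^{3/4}.
\]
Since $\bar H_\ell\le T$ and $\E D_\ell^5\le C$, both sums have expectation at most a constant times
\[
\sum_\ell2^{-\ell}T^{1/4}\bar H_\ell^{3/4}=4T\eps\sum_\ell\min\{u_\ell^{-1},u_\ell^{1/2}\}\le24\,T\eps.\qedhere
\]
\end{proof}

We now state the lemmas, which are proved in Appendix~\ref{app:lemmas}. None of them needs a unique optimal arm. The first two control the anchor and the over-estimation of an arm.

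\begin{lemma}\label{lem:anchor}
For every arm $i$, $n\ge0$ and $x>0$, both $\Pr(a_{i,n}\ge\mu_i+x)$ and $\Pr(a_{i,n}\le\mu_i-x)$ are at most $2e^{-nx^2/2}g_i(x/2)$. Moreover,
\[
\E\left[\frac{\one{a_{i,n}\le\mu_i-x}}{q_{i,n}(\mu_i-x)}\right]\le288\,e^{-nx^2/2}g_i(x/2).
\]
\end{lemma}

\begin{lemma}\label{lem:over}
For every arm $i$ and $d,\eta\in(0,1]$,
\[
\sum_t\Pr\big(A(t)=i,\ T_i(t)\ge n_i(d,\eta),\ \hat\theta_i(t)>\mu_i+d\big)\le\frac{C}{\eta d^2}.
\]
\end{lemma}

The next three lemmas control the under-estimation of arm $1$.

\begin{lemma}\label{lem:sample}
For $\delta\in(0,1]$,
\[
\E\sum_t(U_t-c_t-\delta)_+\le288\int_\delta^1\min\{T,3/x^2\}\,g_1(x/2)\,dx\le\frac{864}{\delta}.
\]
\end{lemma}

\begin{lemma}\label{lem:cap}
There are random variables $D_\ell\ge1$ with $\E D_\ell^{15}\le C$ such that, whenever $\ell_1(t)=\ell$,
\[
c_t\le2^{-\ell}D_\ell\,\one{t<(1+H_\ell(t))D_\ell^4}.
\]
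\end{lemma}

\begin{lemma}\label{lem:self}
For any numbers $\delta_j\in(0,1]$, we have $\mathcal U\le\sum_{j\ne1}(3\delta_j\bar T_j+C/\delta_j)$.
\end{lemma}

The last lemma records two consequences of \eqref{eq:fixed}.

\begin{lemma}\label{lem:radius}
Suppose $\eps=\eps_T\le1/2$. Put $u_\ell=2^{\ell+2}\eps$ and $\bar H_\ell=T\min\{1,u_\ell^2\}$.
\begin{enumerate}
\item[(a)] $\mathcal I:=\int_{2\eps}^1\min\{T,3/x^2\}\,\Phi(x/2)\,dx\le CT\eps$.
\item[(b)] If some arm is at level $\ell$ in a round $t\le T$, then $1+H_\ell(t)\le\bar H_\ell$.
\end{enumerate}
\end{lemma}

\section{Proof of the Lower Bounds and Corollary~\ref{cor}}\label{app:lower}

We use Lemma~\ref{lem:info} throughout, and identify an instance with the law of the data it generates under the given policy.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(b)]
Put $\eps=\min\{1,\eps_T\}$, $\delta=\eps/40$, $w_i=g_i(\eps/2)$ and $W=\sum_iw_i$. Since $w_i^4\ge g_i(\eps)$ and $(\delta-V_i)_+\le(\eps/2-V_i)_+/20$,
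\begin{equation}\label{eq:W}
W\ge\sum_iw_i^4\ge\Phi(\eps)\ge\tfrac12+T\eps^2,\qquad N_i(\delta-V_i)_+^2\le\frac{\log(1/w_i)}{400}.
\end{equation}
Let $P_0$ have all online and offline means equal to $1/2$. Obtain $P_i^\pm$ from $P_0$ by giving arm $i$ online mean $1/2\pm\delta$ and offline mean $1/2\pm(\delta-V_i)_+$. These instances lie in $\mathcal P(\mathbf N,\mathbf V)$. In both the Bernoulli and the Gaussian family, two laws with means $u,v\in[1/4,3/4]$ have divergence at most $6(u-v)^2$.

\emph{Case 1: $W\ge16$.} The expected fractions of pulls under $P_0$ sum to one. Hence some arm $i$ has expected fraction $p\le w_i/W$. Let $P'$ have the online laws of $P_i^+$ and the offline laws of $P_0$. This auxiliary law need not satisfy the bias constraint. Let $p'$ and $p^+$ be the expected fractions of pulls of arm $i$ under $P'$ and $P_i^+$. Since $W\ge T\eps^2$,
\[
(\sqrt{p'}-\sqrt p)^2\le\KL(P_0\|P')\le6Tp\delta^2\le w_i/16 .
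\]
Together with $p\le w_i/16$, this gives $p'\le w_i/4$. The laws $P_i^+$ and $P'$ differ only offline, so
\[
p^+\log(4/w_i)-\log2\le\KL(P_i^+\|P')\le6N_i(\delta-V_i)_+^2\le\tfrac12\log(1/w_i).
\]
Thus $p^+\le1/2$, and the regret under $P_i^+$ is at least $T\delta/2$.

\emph{Case 2: $W<16$.} By \eqref{eq:W}, $T\eps^2<16$ and $\max_iw_i^3\ge\sum_iw_i^4/W>1/32$. Hence some arm $i$ has $\log(1/w_i)<1.2$, and
\[
\KL(P_i^+\|P_i^-)\le24\big(T\delta^2+N_i(\delta-V_i)_+^2\big)\le24(0.01+0.003)<1/2 .
\]
The expected fractions $p^\pm$ of pulls of arm $i$ therefore satisfy $p^+-p^-\le1/2$. The two regrets sum to $T\delta(1-p^++p^-)\ge T\delta/2$. One of them is at least $T\delta/4=T\eps/160$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym}(b)]
Put $L=\log T$ and $x=1/L$, with $T$ so large that $\mu_1+x\le1$. Let $P$ be the given instance. Obtain $P'$ by changing the means of arm $i$ to
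\[
\mu_i'=\mu_1+x,\qquad \nu_i'=\max\{\nu_i,\mu_i'-V_i\}=\nu_i+(\Delta_i-\omega_i+x)_+ .
\]
Then $|\nu_i'-\mu_i'|\le V_i$, and under $P'$ every other arm has gap at least $x$. Let $S$ be the offline data and $\Lambda=\log\frac{dP}{dP'}(S)$. Under $P$ we have $\Lambda\sim\mathcal N(J/2,J)$, where $J=N_i(\Delta_i-\omega_i+x)_+^2$.

Let $F=\{T_i(T+1)\ge T/2\}$. The assumed regret bound and Markov's inequality give $P(F)=O(L/T)$ and $P'(F^c)=O(L^3/T)$. Hence
\[
G=T\big(P(F\mid S)+e^{-\Lambda}P'(F^c\mid S)\big)\quad\text{satisfies}\quad\E_PG=O(L^3).
\]
Given $S$, the policy is an ordinary online policy. The Bretagnolle--Huber inequality then gives
\[
\tfrac12\exp\Big(-\tfrac12(\Delta_i+x)^2\,\E_P[T_i(T+1)\mid S]\Big)\le P(F\mid S)+P'(F^c\mid S)\le Ge^{\Lambda_+}/T .
\]
The conditional expectation is nonnegative, so
\[
\tfrac12(\Delta_i+x)^2\,\E_P[T_i(T+1)\mid S]\ge(L-\Lambda_+)_+-\log(1+2G).
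\]
Taking expectations and using Jensen's inequality,
\begin{equation}\label{eq:second}
\tfrac12(\Delta_i+x)^2\,\bar T_i\ge\E_P(L-\Lambda_+)_+-O(\log L).
\end{equation}

For the first claim we may assume $M_i>0$. If $\omega_i>\Delta_i$, then $J=0$ for large $T$. If $\omega_i<\Delta_i$, then $M_i>0$ forces $N_i=O(L)$. In both cases $J=N_i(\Delta_i-\omega_i)_+^2+O(1)=O(L)$. The claim follows from \eqref{eq:second} and $\E_P\Lambda_+\le J/2+\sqrt J$.

For the second claim, $J=2L+O(1)$. Hence $P(\Lambda\le L-\sqrt L)$ tends to a positive constant, and the right side of \eqref{eq:second} is $\Omega(\sqrt L)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $\eps^0$ solve \eqref{eq:fixed} for $V=0$. Put $u=N(\eps^0)^2$, $\lambda=N/(T+N)$ and $\alpha=K\lambda\ge2\lambda$. The equation becomes
\[
\alpha=e^u\big(\lambda/2+(1-\lambda)u\big).
\]
Thus $\alpha\ge e^u\min\{1/2,u\}\ge(e^u-1)/2$, which gives $u\le2\log(1+\alpha)$. If $u\le\log2$, then $\alpha\le\alpha/2+2u$. If $u>\log2$, then $1+\alpha\le1+ue^u\le e^{2u}$. In both cases $u\ge\frac14\log(1+\alpha)$.

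For general $V$, monotonicity gives $\eps^0\le\eps_T\le\min\{\sqrt{K/T},V+\eps^0\}$. If $\eps_T\le V$, then $\eps_T=\sqrt{(K-1/2)/T}$. Otherwise $\eps_T\ge(V+\eps^0)/2$. Now apply Theorem~\ref{thm:minimax}.
\end{proof}

\section{Proof of Lemmas}\label{app:lemmas}

When the arm and the count $n$ are fixed, we drop them from the notation and write
\[
Z=\sqrt n(\mu-\hat\mu),\qquad Z'=\sqrt N(\nu-\hat\nu).
\]
These variables are independent, centered and $1$-sub-Gaussian, including when $n=0$ or $N=0$.

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
The claims are trivial if $n+N=0$, so assume $n+N\ge1$.

\emph{Step 1: a mixture bound.} We use the method of mixtures \citep{R70}. Let $\psi=1/Q$, which is non-decreasing. Let $\Pi$ be the measure on $[0,\infty)$ with a unit atom at $0$ and density $7/(1+u^2)$. Its mass is $1+7\pi/2<12$. We claim that
\[
\psi(z)\le\int e^{uz-u^2/2}\,\Pi(du)\qquad\text{for all real }z.
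\]
For $z\le0$ the atom suffices. For $z>0$ and $u\in[z,z+1]$, we have $uz-u^2/2\ge(z^2-1)/2$ and $1+u^2\le4(1+z^2/2)$. This interval contributes at least $7\psi(z)/(4\sqrt e)\ge\psi(z)$, which proves the claim. For $s\ge0$, it follows that
\begin{equation}\label{eq:mix}
\E\big[\psi(Z-s)e^{s(Z-s)}\big]\le\int e^{(u+s)^2/2-(u+s)s-u^2/2}\,\Pi(du)\le12e^{-s^2/2}.
\end{equation}
The same bound holds for $Z'$.

\emph{Step 2: covering the lower tail.} Put $X=n(\mu-x-\hat\mu)$ and $X'_r=N(\nu-r-\hat\nu)$. Let $F_r=\{xX+rX'_r\ge0\}$ and $r_0=(x-2V)_+$. We claim that
\[
\{a\le\mu-x\}\subseteq F_x\cup F_{r_0}.
\]
If $h^+\le\mu-x$, then $\mu-V\le\nu$ gives $X+X'_x\ge0$, so $F_x$ holds. If instead $a\le\mu-x<h^+$, then both $\hat\mu$ and $h^-$ are at most $\mu-x$. The first fact gives $X\ge0$. The second, with $\mu\le\nu+V$, gives $X+X'_{x-2V}\ge0$. If $r_0=0$, then $F_{r_0}$ holds because $X\ge0$. If $r_0>0$, it holds because $xX+r_0X'_{r_0}=(x-r_0)X+r_0(X+X'_{r_0})$.

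\emph{Step 3: conclusion.} Fix $r\in\{x,r_0\}$ and put $s=\sqrt n\,x$ and $s'=\sqrt N\,r$. Then
\[
\mathbf 1_{F_r}\le e^{xX+rX_r'}=e^{s(Z-s)}e^{s'(Z'-s')}.
\]
Since $\mu-x-V\le\nu-r$, we also have $1/q(\mu-x)\le\psi(Z-s)\psi(Z'-s')$. By independence and \eqref{eq:mix},
\[
\Pr(F_r)\le e^{-(nx^2+Nr^2)/2},\qquad\E\big[\mathbf 1_{F_r}/q(\mu-x)\big]\le144\,e^{-(nx^2+Nr^2)/2}.
\]
For both values of $r$ we have $e^{-Nr^2/2}\le g(x/2)$. Summing over them proves the two lower-tail bounds. The upper-tail bound follows by applying the reflection $v\mapsto1-v$ to all samples, which maps $a$ to $1-a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:over}]
Put $y=\mu_i+d$, $L=\log_+(Td^2)$, $J=N_i(d-\omega_i)_+^2$, $n_0=n_i(d,\eta)$ and $q_*=e^{1/2-L}$. By \eqref{eq:median}, $\hat\theta_i(t)>y$ implies $a_i(t)>y$ or $\theta_i(t)>y$. The expected number of rounds with $\theta_i(t)>y$ and $q_{i,T_i(t)}(y)\le q_*$ is at most $Tq_*$. Arm $i$ is pulled at most once at each count, so the sum in the lemma is at most
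\[
\sum_{n\ge0}\Pr(a_{i,n}>y)+Tq_*+\sum_{n\ge n_0}\Pr(q_{i,n}(y)>q_*).
\]
The first term is at most $6/d^2$ by Lemma~\ref{lem:anchor}. The second is at most $\sqrt e/d^2$.

For the third term, fix $n\ge n_0$. We have $q_{i,n}(y)=Q(z)Q(z')$ with $z=\sqrt n\,d+Z$ and $z'=\sqrt N(d-\omega)+Z'$. Let $R$ be the Euclidean norm of $(z_+,z'_+)$. The AM--GM inequality and the bound $1+v^2\le e^v$ for $v\ge0$ give
\[
q_{i,n}(y)\le(1+R^2/4)^2e^{-R^2/2}\le e^{1/2-(R-1)^2/2}.
\]
Hence $q_{i,n}(y)>q_*$ implies $R<\beta:=1+\sqrt{2L}$.

Put $\rho=\sqrt{nd^2+J}$ and $w=(\rho-\beta)_+$. If $\rho>0$, the Cauchy--Schwarz inequality gives
\[
R\ge\frac{\sqrt n\,d\,z+\sqrt J\,z'}{\rho}=\rho+\frac{\sqrt n\,d\,Z+\sqrt J\,Z'}{\rho}.
\]
The last fraction is centered and $1$-sub-Gaussian, so $\Pr(R<\beta)\le e^{-w^2/2}$. This bound is trivial if $\rho=0$. By the definition of $n_0$,
\[
(n-n_0)d^2+2(1+\eta)L\le\rho^2\le(\sqrt{2L}+1+w)^2\le2(1+\eta)L+\frac4\eta(1+w^2).
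\]
Thus $w^2\ge\eta(n-n_0)d^2/4-1$, and the third term is at most $\sqrt e\,(1+8/(\eta d^2))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
We have $(U_t-c_t-\delta)_+\le\int_\delta^1\one{c_t<x<U_t}\,dx$. Fix $x$ and put $y=\mu_1-x$. By \eqref{eq:median}, the event $\{c_t<x<U_t\}$ is contained in
\[
B_t=\Big\{a_1(t)\le y<a_1(t)+b_1(t),\ \ \max_{j\ne1}\hat\theta_j(t)\le y\Big\}.
\]
The event $B_t$ is determined by the past and the current samples of the other arms. Given these, $\theta_1(t)>y$ has probability $q_{1,T_1(t)}(y)$. On $B_t\cap\{\theta_1(t)>y\}$ we have $\hat\theta_1(t)>y$, and so $A(t)=1$. Therefore
\[
\sum_t\Pr(B_t)\le\E\sum_t\frac{\one{A(t)=1,\ a_1(t)\le y}}{q_{1,T_1(t)}(y)}
\le\sum_{n<T}\E\left[\frac{\one{a_{1,n}\le y}}{q_{1,n}(y)}\right].
\]
By Lemma~\ref{lem:anchor}, this is at most $288\min\{T,3/x^2\}g_1(x/2)$. Integrate over $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
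We work with arm $1$. Put
\[
S_\ell=\max_{0\le n\le4^{\ell+1}}n|\hat\mu_{1,n}-\mu_1|,\qquad D_\ell=5\cdot2^{-\ell}S_\ell+2|Z'|+4 .
\]
Lemma~\ref{lem:subg} gives $\E D_\ell^{15}\le C$. By \eqref{eq:cap}, it suffices to show that $|a_{1,n}-\mu_1|\le2^{-\ell}D_\ell$ whenever $4^\ell\le m_1+n<4^{\ell+1}$.

If $n+N=0$, then $\ell=0$ and the bound is clear. Otherwise $n+N\ge\max\{1,4^\ell-1\}\ge4^\ell/2$. The point
\[
h^0=\frac{n\hat\mu+N(\hat\nu+\mu-\nu)}{n+N}
\]
lies in $[h^-,h^+]$ and satisfies $|h^0-\mu|\le2\cdot4^{-\ell}S_\ell+2\cdot2^{-\ell}|Z'|$. The anchor is the projection of $\hat\mu$ onto $[h^-,h^+]$, an interval of length at most $2V$. So it lies between $\hat\mu$ and $h^0$, and within $2V$ of $h^0$. Hence
\[
|a-\mu|\le|h^0-\mu|+\min\{|\hat\mu-\mu|,\,2V\}.
\]
If $n\ge4^\ell/3$, the minimum is at most $3\cdot4^{-\ell}S_\ell$. If $m_1-1\ge4^\ell/3$, then $V^2\le1/(m_1-1)$ shows that it is at most $4\cdot2^{-\ell}$. In the remaining case $4^\ell<1+\frac23\cdot4^\ell$, so $\ell=n=0$ and $|\hat\mu-\mu|\le1$. In each case $|a-\mu|\le2^{-\ell}D_\ell$.
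\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:self}]
Put $\delta=\min_{j\ne1}\delta_j$. We have $U_t\le2\delta+(U_t-c_t-\delta)_++(c_t-\delta)_+$. Lemma~\ref{lem:sample} then gives
\begin{equation}\label{eq:U}
\mathcal U\le2\sum_{j\ne1}\delta_j\bar T_j+\frac{864}{\delta}+\E\sum_t(c_t-\delta)_+ .
\end{equation}
Let $Y_\ell=2^{-\ell}D_\ell^5$, and for $v>0$ let $\Gamma(v)=\sum_\ell3\cdot4^\ell(Y_\ell-v)_+$. Since $(Y-v)_+\le\min\{Y,Y^3/v^2\}$ for $Y\ge0$,
\[
\E\,\Gamma(v)\le C\sum_\ell\min\{2^\ell,\,2^{-\ell}v^{-2}\}\le C/v .
\]
Let $H_{j,\ell}$ be the number of pulls of arm $j$ at level $\ell$ up to round $T$. At most $3\cdot4^\ell$ values of the count $T_j(t)$ correspond to level $\ell$, so $H_{j,\ell}\le3\cdot4^\ell$. For the same reason, while arm $1$ is at level $\ell$,
\[
1+H_\ell(t)\le3\cdot4^\ell+\sum_{j\ne1}H_{j,\ell}.
\]
By Lemma~\ref{lem:cap} and $D_\ell\ge1$, on every sample path
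\begin{align*}
\sum_t(c_t-\delta)_+
&\le\sum_\ell\Big(3\cdot4^\ell+\sum_{j\ne1}H_{j,\ell}\Big)D_\ell^4\,(2^{-\ell}D_\ell-\delta)_+\\
&\le\Gamma(\delta)+\sum_{j\ne1}\sum_\ell H_{j,\ell}Y_\ell
\ \le\ \Gamma(\delta)+\sum_{j\ne1}\big(\delta_jT_j(T+1)+\Gamma(\delta_j)\big).
\end{align*}
The last step uses $Y_\ell\le\delta_j+(Y_\ell-\delta_j)_+$. Take expectations, substitute into \eqref{eq:U}, and use $1/\delta\le\sum_{j\ne1}1/\delta_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:radius}]
(a) If $T\eps^2\ge1/4$, then $\Phi(\eps)\le3T\eps^2$, and so $\mathcal I\le3\Phi(\eps)/(2\eps)\le\frac92T\eps$. If $T\eps^2<1/4$, then $\Phi(\eps)<3/4$. For $v\ge1$ we have $(v\eps-V_i)_+\ge v(\eps-V_i)_+$, and hence
\[
\Phi(v\eps)\le\sum_ig_i(\eps)^{v^2}\le\Phi(\eps)^{v^2}.
\]
Therefore $\mathcal I\le2T\eps\int_1^\infty(3/4)^{v^2}dv\le CT\eps$.

(b) We always have $1+H_\ell(t)\le t\le T$, so assume $u_\ell<1$. Only arms with $m_i<4^{\ell+1}$ ever visit level $\ell$. Let $k\ge1$ be their number. Each can be pulled at most $3\cdot4^\ell$ times at that level, and an arm that is still there has been pulled fewer times. So $1+H_\ell(t)\le3\cdot4^\ell k$.

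Since $4^{\ell+1}<1/(4\eps^2)$, each of these $k$ arms satisfies $4N_i\eps^2<1+N_iV_i^2$. If $V_i\ge\eps$, then $g_i(\eps)=1$. Otherwise $N_i\eps^2<1/3$, and $g_i(\eps)\ge e^{-1/3}>0.7$. Thus $0.7k\le\Phi(\eps)\le k/2+T\eps^2$, which gives $k\le5T\eps^2$. Hence $1+H_\ell(t)\le15\cdot4^\ell T\eps^2\le Tu_\ell^2$.
\end{proof}

\section{Useful Lemmas}

\begin{lemma}[Sub-Gaussian sums]\label{lem:subg}
Let $X_1,\dots,X_n$ be independent, centered and $1$-sub-Gaussian. If $\sum_kv_k^2\le1$, then $\sum_kv_kX_k$ is $1$-sub-Gaussian, and $\Pr(\sum_kv_kX_k\ge w)\le e^{-w^2/2}$ for $w\ge0$. By Doob's $L^p$ inequality, it follows that $\E\max_{k\le n}|X_1+\dots+X_k|^{15}\le Cn^{15/2}$.
\end{lemma}

\begin{lemma}[Information inequalities; {\citealp[Chapters 14--15]{LS20}}; \citealp{GMS19}]\label{lem:info}
Let $P,P'$ be the laws of all data up to round $T$ under one policy and two collections of arm distributions. Let $\kl$ denote the Bernoulli divergence.
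\begin{enumerate}
\item[(a)] $\KL(P\|P')=\sum_i\big(\E_P[T_i(T+1)]\,\KL_i^{\mathrm{on}}+N_i\,\KL_i^{\mathrm{off}}\big)$, where $\KL_i^{\mathrm{on}}$ and $\KL_i^{\mathrm{off}}$ are the divergences between the two online laws and the two offline laws of arm $i$. See \citet{PMM25} for this form with offline data.
\item[(b)] If a statistic with values in $[0,1]$ has means $p$ and $p'$ under $P$ and $P'$, then
\[
\KL(P\|P')\ge\kl(p,p')\ge\max\big\{2(p-p')^2,\ (\sqrt p-\sqrt{p'})^2,\ p\log(1/p')-\log2\big\}.
\]
\item[(c)] (Bretagnolle--Huber) Every event $F$ satisfies $P(F)+P'(F^c)\ge\frac12e^{-\KL(P\|P')}$.
\end{enumerate}
\end{lemma}

\end{document}
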